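# Backpropagation Through Time with Logarithmic Memory and Constant Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruslys et al. showed that a recurrent network can be backpropagated over $t$ steps with $m$ stored hidden states at a cost of at most $mt^{1+1/m}$ forward operations. For $m=O(\log t)$ this is tight for all checkpointing policies that recompute one step at a time. We improve the bound by recomputing distant parts of the sequence together, so that they share the work of multiplying by the weights. For sufficiently wide dense networks, including LSTMs and GRUs, the total arithmetic cost becomes that of
$$t+O\!\left(\frac{m\,t^{1+1/m}}{1+m^2/\ln t}\right)$$
forward operations. With $\Theta(\log t)$ stored states the cost falls from $\Theta(t\log t)$ to $O(t)$, and with $\omega(\log t)$ states it is $(1+o(1))t$. The gradient is exact and the algorithm runs on one processor. We prove a matching lower bound for all batched recomputation schedules with $m\le\sqrt t$.

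## 1 Introduction

Recurrent neural networks (RNNs) are usually trained by backpropagation through time (BPTT), which needs the states of the network in reverse order. When these do not fit in memory, a few are kept and the rest are recomputed.

Gruslys et al. [11] choose the states to keep by dynamic programming, and bound the resulting cost by $mt^{1+1/m}$. The exact optimum for this kind of policy is the binomial formula of Griewank and Walther [8, 9]. It shows that logarithmic memory forces a logarithmic slowdown, and that a constant slowdown needs $t^{\Omega(1)}$ memory.

These results charge $k$ forward operations for advancing $k$ states. In an RNN, however, all $k$ states are multiplied by the same matrices, and this can be done with a constant times the arithmetic needed for one state. What matters is then the number of *rounds* of recomputation. Our main contribution is to determine this number up to a constant factor, and to deduce a bound on the arithmetic cost of BPTT that beats the binomial optimum by an unbounded factor.

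The result on rounds holds for every architecture. The arithmetic result needs dense weight matrices. For polylogarithmic memory, width $\exp(O((\ln\ln t)^3))$ suffices.

## 2 Background and related work

We follow the memory accounting of [11].

**Definition 1.** A **core** is a straight-line program that computes the hidden state $h_i$ from $h_{i-1}$ and the $i$-th input. Its **internal state** consists of $h_{i-1}$ and all the values it computes. A **slot** holds one hidden state. An internal state fills at most $\alpha$ slots, where $\alpha$ is a constant integer.

A budget of $m$ slots includes $h_0$. It excludes the weights, the gradients, the input sequence and one working core. We only read the weights, and we do not use the gradients as scratch space.

**Definition 2.** Let $F$ be the number of operations in one ordinary evaluation of the core. The **cost** of an algorithm is the number of arithmetic operations it performs outside the $t$ backward steps, divided by $F$.

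Arithmetic is exact and a scalar nonlinearity counts as one operation. As in [11], the preparation and bookkeeping of the policy are not charged. For the policies of [11], the cost is the number of forward operations.

**Definition 3.** A core is **dense of width $d$** if a slot holds at least $d$ numbers, and all but at most $F/d$ of its operations belong to matrix-vector products $Wx$. Each $W$ must be the same at every time step and have at least $d$ rows and $d$ columns.

A plain RNN, GRU or LSTM with $n$ units and $\Theta(n)$ inputs is dense of width $\Omega(n)$.

**Definition 4.** A **schedule** is a sequence of sets $P_s\subseteq\{0,\dots,t-1\}$ with $P_0=\{0\}$ and $P_{s+1}\subseteq P_s\cup(P_s+1)$, together with delivery times $T(t-1)\le\dots\le T(0)$ such that $x\in P_{T(x)}$. It has $T(0)$ **rounds**, **holds** $\max_s|P_s|$ states, and has **batch size** $\max_s|P_{s+1}\setminus P_s|$.

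In one round, any number of stored states may be advanced by one step, with or without keeping the originals. Let $R(t,m)$ be the least value of $T(0)-(t-1)$ over schedules holding at most $m+1$ states. This counts the rounds beyond the first forward pass. The extra state stands for the working core.

### 2.1 Serial recomputation

The algorithm BPTT-HSM of [11] gives a schedule of batch size one holding at most $m+1$ states. By Proposition 1 of [11], its cost satisfies
$$C(t,m)\le m\,t^{1+1/m}.\tag{1}$$
The exact value is known [9]. If $r$ is the least integer with $\binom{m+r}{m}\ge t$, then
$$C(t,m)=(r+1)t-\binom{m+r}{m+1}=\Theta\big((r+1)t\big).\tag{2}$$
Hence (1) is tight up to a constant factor for $m=O(\ln t)$. Refinements store internal states [11, 15, 22], treat unequal layers [3], or bound the time of each backward step [4, 7, 16]. All of them pay for each recomputed step separately.

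### 2.2 Parallel recomputation and shared arithmetic

Parallel reversal schedules [10, 21] use auxiliary processors to keep the backward sweep from waiting. They show that $R(t,m)=O(t)$ for some $m=O(\log t)$, but their total work remains subject to (2). We build on this idea and extend it to other memory budgets.

Brockett and Dobkin [5] and Coppersmith [6] showed that multiplying a large matrix by several vectors is hardly more expensive than multiplying it by one. See [23] for recent work on the number of multiplications.

## 3 Backpropagation through time with batched recomputation

Our algorithm, BPTT-BR, chooses between two schedules and BPTT-HSM according to the budget. We describe its parts here and give the proofs in the appendices.

### 3.1 Batched hidden state recomputation (BPTT-BHR)

A state that is recomputed ahead of time occupies a slot that could have held a checkpoint. When memory is scarce this is expensive: giving up half of the slots would turn $t^{1/m}$ into $t^{2/m}$.

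We therefore start each recomputation as late as possible. Each of the $k$ levels of a base-$B$ checkpoint hierarchy is then busy only about a fraction $1/E$ of the time. On the rare occasions when too many levels would be busy at once, we recompute serially.

**Lemma 1.** *Let $E\ge2$ divide $B$, let $2\le t\le B^k$, and let $p\ge 2k/E$ be an integer. There is a schedule with at most $5EBt$ rounds and batch size at most $p+1$ that holds at most $k+2p+5$ states.*

### 3.2 Batched internal state recomputation (BPTT-BIR)

With more memory, each level of a binary hierarchy can work on several segments at once, so that $K$ states are delivered per round. We apply this schedule to internal states, which are ready for the backward step on delivery.

**Lemma 2.** *For integers $t\ge2$ and $K\ge1$ there is a schedule that holds at most $1+2K\lceil\log_2t\rceil$ states. It consists of $t-1$ rounds of batch size one, followed by at most $t/K$ further rounds.*

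### 3.3 Executing a round

**Lemma 3.** *For every $k\ge2$ there is an $N=\exp(O(\ln^3k))$ with the following property. Any read-only $a\times b$ real matrix with $a,b\ge N$ can be multiplied by $k$ vectors using $O(ab)$ arithmetic operations and $O(N^2)$ scratch space. The implied constants are absolute.*

This lemma is only a tool, and we claim neither priority for it nor the best range of $k$. We give a proof because we need to count additions and scratch space as well as multiplications.

### 3.4 Analytical upper bound for BPTT-BR

For $t\ge2$ and $m\ge1$ put
$$u=\frac{\ln t}{m},\qquad \sigma=\frac{m^2}{\ln t},\qquad G(t,m)=\frac{m\,t^{1+1/m}}{1+\sigma}=\frac{t\,e^u}{1/m+1/u}.$$

**Proposition 1 (main result).** *There is an absolute constant $c$ such that, for every dense core of width $d\ge\exp(c\ln^3(2m))$, BPTT-BR computes the exact gradient within $m$ slots at a cost of at most*
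$$t+O\big(G(t,m)\big)=t+O\!\left(t^{1+1/m}\min\Big\{m,\frac{\ln t}{m}\Big\}\right).$$
*The implied constant depends only on $\alpha$.*

## 4 Discussion

### 4.1 Optimality

No schedule improves on this bound by more than a constant factor, even if rounds of any batch size are charged as single forward operations.

**Proposition 2.** *For $t\ge100$ and $1\le m\le\sqrt t$, we have $R(t,m)=\Theta(G(t,m))$, with absolute constants.*

There are thus two thresholds. For $m=O(\sqrt{\ln t})$, batching gains at most a constant factor. From there up to $m=\Theta(\ln t)$, it gains a factor $\Theta(m^2/\ln t)$. Beyond that, recomputation becomes negligible next to the first forward pass.

Gruslys et al. observed numerically that $C(t,m)<4t^{1+1/m}$ over a finite range. By (2), no bound of this form holds in general for their algorithm. Proposition 1 attains $O(t^{1+1/m})$ for $m=\Omega(\ln t)$. Proposition 2 shows that no schedule attains it when $m\to\infty$ and $m=o(\ln t)$.

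### 4.2 Comparison with binomial checkpointing

| Slots $m$ | Optimal serial cost, from (2) | BPTT-BR |
|---|---|---|
| $\ln^{3/4}t$ | $\Theta(t^{1+1/m}\ln^{3/4}t)$ | $O(t^{1+1/m}\ln^{1/4}t)$ |
| $\ln t$ | $\Theta(t\ln t)$ | $O(t)$ |
| $\ln^2t$ | $\Theta(t\ln t/\ln\ln t)$ | $t+O(t/\ln t)$ |

Storing internal states does not change the middle column. An internal state can be replaced by its two hidden states at the price of one more forward operation per step.

### 4.3 Limitations

The constant $c$ is large, so Proposition 1 is an asymptotic result. We have not studied numerical stability or run experiments. Narrower cores still benefit: Strassen's algorithm [18] on $m\times m$ blocks executes a round at cost $O(m^{0.81})$ once $d$ exceeds a constant times $m^2$. This gives cost $O(t\ln^{0.81}t)$ with $\Theta(\ln t)$ slots.

Proposition 2 concerns schedules. It is not a lower bound for arbitrary arithmetic programs.

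## 5 Conclusion

Binomial checkpointing is optimal when recomputed steps are paid for one at a time, but weight sharing lets a dense RNN pay for many steps together. This divides the recomputation bound of Gruslys et al. by a factor of order $1+m^2/\ln t$, and no schedule does better for $m\le\sqrt t$. In particular, the exact gradient of a wide LSTM can be computed with logarithmically many stored states and constant overhead.

## Appendix A. Upper bound on the computational cost of BPTT-BR

### A.1 Proof of Lemma 1

Decrease $k$ if necessary so that $B^{k-1}<t\le B^k$, and round $t$ up to a multiple $t'<2t$ of $B^{k-1}$. It suffices to give a schedule for $t'$, since states numbered $t$ or more can then be dropped.

Write indices in base $B$, with digit positions $0,\dots,k-1$. A digit is *small* if it is less than $B/E$. The *prefixes* of $x$ are the numbers $x-(x\bmod B^i)$ for $0\le i\le k$. There is one for each nonzero digit, in addition to $0$.

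**Jobs.** For $1\le z<t'$, the *level* $j$ of $z$ is the position of its lowest nonzero digit. Let $q$ be $z$ with that digit set to zero. *Job $z$* advances a copy of state $q$ to $z-1$, keeping the states $z-B^i$ for $0\le i\le j$. It makes fewer than $B^{j+1}$ moves. The states it keeps, together with the prefixes of $q$, are the prefixes of $z-1$.

Job $z$ is *early* if fewer than $p$ of the digits of $z$ in positions $j+1,\dots,k-2$ are small. Otherwise it is *late*.

**Schedule.** Run forward to $t'-1$, keep its prefixes, and deliver it. Then, for $x=t'-1,\dots,1$, execute *phase $x$*:

1. Perform $EB$ *common rounds*.
2. If job $x$ is late, execute it alone.
3. Deliver $x-1$ and discard $x$.

An early job $z$ moves in consecutive common rounds, timed to finish in the last common round of phase $z$.

**Validity.** Suppose that an early job $z$ of level $j$ is due to move in phase $x\ge z$. Then $EB(x-z)<B^{j+1}$, so
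$$x-z<B^j/E.\tag{3}$$
Hence $x<z+B^j\le t'$, so this phase exists. Moreover $z$ and $q$ are prefixes of $x$. By induction over phases, all prefixes of $x$ are held during phase $x$, and each job finds its starting state in memory.

**Batch size.** By (3), the early jobs moving in phase $x$ have distinct levels $j_1<\dots<j_a$, and digit $j_i-1$ of $x$ is small whenever $j_i\ge1$. The job of level $j_1$ agrees with $x$ in all positions above $j_1$. It therefore has small digits in positions $j_3-1,\dots,j_a-1$, all of which lie between $j_1+1$ and $k-2$. As it is early, $a-2\le p-1$. So $a\le p+1$.

**Memory.** At most $p+2$ jobs are in progress in phase $x$, counting a late one. Allow each of them two states: its moving state and $z-B^j$.

Suppose such a job has already kept $z-B^i$ with $i<j$. We claim that $x-z<B^i$. For a late job, $x=z$. An early job has at least $EB(x-z)$ moves left and at most $B^i-1$, which proves the claim.

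Thus digits $i,\dots,j-1$ of $x$ are zero and digit $j$ is not. Position $i$ therefore determines the job, and we charge the state to this zero digit. (A similar charging appears in [16].) The nonzero prefixes of $x$ are charged to its nonzero digits. In total at most $1+k+2(p+2)$ states are held.

**Rounds.** For a uniformly random multiple of $B^j$ in $[0,t')$, the digits in positions $j+1,\dots,k-2$ are independent and uniform. The number of small ones has mean and variance at most $k/E\le p/2$. By Chebyshev's inequality it reaches $p$ with probability at most $2/p$. The late jobs therefore take at most
$$\sum_{j<k}\frac{t'}{B^j}\cdot\frac2p\cdot B^{j+1}\le EBt'$$
rounds. The total is at most $t'+2EBt'\le5EBt$. ∎

### A.2 Proof of Lemma 2

This is a version of binary hash chain traversal [7] that delivers $K$ states at a time. For $0\le y<t$ let $s(y)=\lfloor y/K\rfloor$. For $y\ge1$ let $\ell(y)$ be the largest power of two dividing $y$.

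A clock $s$ runs from $S=s(t-1)\le t/K$ down to $0$, with one round per tick. State $0$ is always held. For each $y\ge1$, a token exists while $s(y)\le s\le s(y)+3\ell(y)$, and holds the state
$$y-\max\{0,\ s-s(y)-2\ell(y)\}.$$
At clock $s$ we deliver, in decreasing order, all $y$ with $s(y)=s$.

The first forward pass supplies the states needed at clock $S$. Its moving state uses the place of token $t-1$. Afterwards each token moves by at most one step per round.

A token $y$ that appears at a clock $s<S$ starts at $y'=y-\ell(y)$. If $y'\ne0$, then $\ell(y')\ge2\ell(y)$ and $s(y')\ge s(y)-\ell(y)$, so
$$s(y')\le s=s(y)+3\ell(y)\le s(y')+2\ell(y').$$
Hence token $y'$ appeared earlier and now holds $y'$. The new token is a copy of a held state, and the schedule is valid.

At any clock, the tokens with $\ell(y)=\ell$ have indices among at most $K(3\ell+1)\le4K\ell$ consecutive integers, and $y\equiv\ell\pmod{2\ell}$. There are at most $2K$ of them. Finally, $\ell$ takes $\lceil\log_2t\rceil$ values. ∎

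### A.3 Proof of Proposition 1

To execute a round that creates $k\le m$ new states, run $k$ copies of the core in lockstep, each in its own $\alpha$ slots. For $k\ge2$, use Lemma 3 for the matrix products. If $c$ is large enough, the lemma applies and its scratch space fits in one slot. The products take $O(F)$ operations, and the rest take at most $kF/d\le F$. So a round has cost $O(1)$.

Let $L=\lceil\log_2t\rceil$ and $\eta=\min\{m,\sigma\}=m/\max\{1,u\}$. We will use that $G\ge tue^u/2$ whenever $\sigma\ge1$.

**Case 1: $m\ge7\alpha L$.** Apply Lemma 2 with $K=\lfloor m/(7\alpha L)\rfloor$, letting index $y$ denote the internal state of step $y+1$. The held states, the new states and the scratch space need at most $2\alpha(1+2KL)+1\le m$ slots. The first pass costs $t$. The remaining rounds cost $O(t/K)=O(tu)=O(G)$.

In the other two cases $m<21\alpha\ln t$, so $u>1/(21\alpha)$.

**Case 2: $m<7\alpha L$ and $\eta<8\alpha+32$.** Then $\sigma\le21\alpha\eta=O(1)$. We use BPTT-HSM, whose cost is $O(G)$ by (1).

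**Case 3: $m<7\alpha L$ and $\eta\ge8\alpha+32$.** Set
$$E=\lceil8(\alpha+2)\max\{1,u\}\rceil,\quad p=\lceil2m/E\rceil,\quad \Delta=(\alpha+2)p+\alpha+6,\quad k=m-\Delta.$$
Then $\Delta\le\eta/4+2\alpha+8\le\eta/2$. Hence $k\ge m/2$ and
$$\frac{\ln t}{k}=u+\frac{u\Delta}{k}\le u+\frac{u\eta}{m}\le u+1.$$
Let $B$ be the least multiple of $E$ that is at least $e^{u+1}$. Then $B^k\ge t$, $B=O(e^u)$ and $E=O(u)$.

Apply Lemma 1 to the hidden states. It needs at most $(k+2p+5)+\alpha(p+1)+1=m$ slots. When $h_x$ is delivered, the working core evaluates step $x+1$ and backpropagates through it. The cost is $t+O(EBt)=t+O(tue^u)=t+O(G)$.

In every case the backward steps receive the same values as in ordinary BPTT, so the gradient is exact. ∎

The same three schedules with $\alpha=1$ give $R(t,m)=O(G)$, which is the upper bound in Proposition 2.

## Appendix B. Lower bound on the number of rounds

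Fix a schedule holding at most $m+1$ states. For $s\le s'$, every $y\in P_{s'}$ originates from an element of $P_s$ in $[y-(s'-s),\,y]$. In particular $T(t-1)\ge t-1$, and state $0$ is held until time $T(0)$.

### B.1 Large memory: $u\le9$

Let $D=T(0)-T(t-1)$ and $\lambda=2D/(t-1)$. Let $x$ be the largest maximizer of $T(x)+\lambda x$. If $D=0$ then $x=t-1$. Otherwise, comparison with $t-1$ gives $\lambda x\ge D$. In both cases $x\ge(t-1)/2$, and $T(z)-T(x)\le\lambda(x-z)$ for all $z<x$.

List the elements of $P_{T(x)}\cap[0,x]$ as $x-a_i$, where $0=a_0<\dots<a_j=x$ and $j\le m$. For $i<j$, state $x-a_i-1$ is delivered within $\lambda(a_i+1)$ rounds, and it originates from a state at most $x-a_{i+1}$. Hence $a_{i+1}\le(1+\lambda)(a_i+1)$. By induction $x\le j(1+\lambda)^j\le me^{\lambda m}$. For $t\ge100$ and $m\le\sqrt t$ this gives
$$T(0)-(t-1)\ge D\ge\frac{t-1}{2m}\ln\frac{t-1}{2m}\ge\frac{tu}{9}\ge\frac{G}{9e^9}.$$

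### B.2 Small memory: $u>9$

Write $T=T(0)$. We extract a checkpoint tree from the schedule. We then show that work can overlap only if slots are spent on states that are not yet needed, and that spending slots in this way makes the tree shallow and expensive.

**Step 1: the tree.** Map $y\in P_s$ to $y$ if $y\in P_{s-1}$, and to $y-1$ otherwise. This map $P_s\to P_{s-1}$ is nondecreasing. Iterating it from $x\in P_{T(x)}$ defines $\gamma_x(s)\in P_s$ for $s\le T(x)$. We have $\gamma_x(s)\le x$, and $\gamma_x(s)$ is nondecreasing in $x$.

At time $s$, the *pending* indices $\{x:T(x)\ge s\}$ form an initial segment. The value of $\gamma_x(s)$ divides it into at most $m+1$ intervals, which we call *classes*. Each class is contained in a class of the previous time.

Call the least element of a class its *leader*. A leader remains one as long as it is pending. At time $0$ the only leader is $0$, and every $y$ is a leader at time $T(y)$.

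For $y\ge1$ define:

- $b_y\ge1$, the first time at which $y$ is a leader;
- $I_y=[y,z_y]$, its class at time $b_y$;
- $\pi(y)<y$, the leader of its class at time $b_y-1$;
- $w_y$, the number of indices above $z_y$ that are pending at time $b_y$;
- $\ell_y=y-\pi(y)$ and $L_y=z_y-\pi(y)\ge\ell_y$.

The map $\pi$ defines a tree with root $0$. The subtree of $y$ is exactly $I_y$. Indeed, classes only refine, so a child $x$ of $y$ has $I_x\subseteq I_y$. Conversely, any $x\in I_y\setminus\{y\}$ has $b_x>b_y$ and hence $\pi(x)\in I_y$.

At time $T(x)$, the leaders include the $\operatorname{depth}(x)+1$ nodes on the path from the root to $x$. They also include every $y$ for which $x$ is counted in $w_y$, and such a $y$ is not on that path. Summing over $x$ gives
$$\sum_yw_y\le\sum_x\big(m-\operatorname{depth}(x)\big)=:t\bar p.\tag{4}$$

Give index $x$ the mass $\mu(x)=T(x)-T(x+1)$, with $T(t)=0$. The total mass is $T$. We have $T(z_y+w_y+1)\le b_y-1$ and $\gamma_{z_y}(b_y-1)\le\pi(y)$. Therefore
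$$\mu\big([z_y,z_y+w_y]\big)\ge T(z_y)-(b_y-1)\ge L_y.\tag{5}$$

**Step 2: an upper bound on the work.** We claim that for every $\Lambda>0$ there is a set $Z$ of at most $2T/\Lambda$ integers such that
$$\sum_{y\ge1:\ I_y\not\subseteq Z}\ell_y\le\Lambda t\bar p+T.\tag{6}$$

By (4), the nodes with $L_y\le\Lambda w_y$ contribute at most $\Lambda t\bar p$. For each other node, (5) shows that the real interval $J_y=[z_y,z_y+L_y/\Lambda]$ has mass at least $L_y$.

We apply Vitali's greedy selection to these other nodes. Go through them in order of decreasing $L_y$, and select a node if its interval is disjoint from those already selected. The selected nodes $v$ satisfy $\sum_vL_v\le T$. Assign each of the nodes $y$ to a selected $v$ with $L_v\ge L_y$ and $J_v\cap J_y\ne\emptyset$. Then $|z_y-z_v|\le\rho_v:=\lfloor L_v/\Lambda\rfloor$.

Let $Z$ consist of the integers in the intervals $(z_v-\rho_v,\,z_v+\rho_v]$, so that $|Z|\le2T/\Lambda$. If $y$ is assigned to $v$ and $I_y\not\subseteq Z$, then $I_y$ contains $z_v-\rho_v$. For a fixed $v$, all such $y$ therefore lie on one path from the root. Let $y_1$ be the one nearest the root. The intervals $(\pi(y),y]$ are disjoint and lie in $(\pi(y_1),z_{y_1}]$, so their lengths sum to at most $L_{y_1}\le L_v$. Summing over $v$ proves (6).

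**Step 3: a lower bound on the work.** This is the binomial count of [8]. Let $Y$ be a set of at least $N>0$ nodes, closed under $\pi$, all of depth at most $k$, where $k\ge1$. We claim that
$$\sum_{y\in Y\setminus\{0\}}\ell_y\ge\frac{Nk}{2}\left(\frac{(N/2)^{1/k}}{e}-1\right).\tag{7}$$

For $x\in Y$, let $r(x)$ count the $y\in Y\setminus\{0\}$ with $\pi(y)<x\le y$. The left side of (7) is at least $\sum_{x\in Y} r(x)$.

Describe $x$ by the sequence $(c_1,\dots,c_j)$, $j\le k$, where $c_i$ is the number of larger siblings in $Y$ of its ancestor at depth $i$. For $x\ne0$, these siblings and $x$ itself are all counted in $r(x)$, so $r(x)\ge1+\sum_i c_i$. Hence, for real $r\ge0$, at most $\binom{\lfloor r\rfloor+k}{k}\le(e(r+k)/k)^k$ nodes have $r(x)\le r$.

Take $r=k((N/2)^{1/k}/e-1)$. If $r<0$, then (7) is trivial. Otherwise at least $N/2$ nodes have $r(x)>r$, and (7) follows.

**Step 4: comparison.** Let $f_p>0$ be the fraction of nodes of depth at most $m-p$. Then $f_0=1$ and $\bar p=\sum_{p=1}^mf_p$.

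Fix $0\le p<m$ and put $k=m-p$. Apply (6) with $\Lambda=4T/(f_pt)$. At least $f_pt/2$ nodes of depth at most $k$ lie outside $Z$. Let $Y$ consist of these nodes and their ancestors. Every nonzero $y\in Y$ has $I_y\not\subseteq Z$, so (6) and (7) give
$$\frac ke\left(\frac{f_pt}{4}\right)^{1+1/k}-\frac{mt}{4}\le\frac{4T(\bar p+1)}{f_p}.$$
Since $(f_p/4)^{1+1/k}\ge f_p^2/16$, it follows that
$$f_p^3\,\frac{k\,t^{1/k}}{m\,e^u}\le\theta,\qquad\text{where}\quad\theta:=\frac{64e\,T(\bar p+1)}{m\,t\,e^u}+4e^{1-u}.$$

With $s=m/k$, the fraction on the left equals $e^{u(s-1)}/s\ge e^{(u-1)(s-1)}\ge e^{(u-1)p/m}$. So
$$f_p\le\theta^{1/3}e^{-(u-1)p/(3m)}.$$
Taking $p=0$ shows that $\theta\ge1$. Summing over $1\le p<m$ and using $f_m\le1$ gives
$$\bar p+1\le2+\frac{3m}{u-1}\,\theta^{1/3}\le4\theta(1+\sigma).$$

Insert this into the definition of $\theta$ and use $4e^{1-u}\le\theta/2$. We obtain $\theta/2\le256e\,\theta\,T/G$, that is, $T\ge G/(512e)$. Finally $G\ge te^u/2$ and $u>9$, so $T\ge2t$. Hence $T-(t-1)\ge T/2\ge G/(1024e)$. This completes the proof of Proposition 2. ∎

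## Appendix C. Multiplying the weights by several states

We prove Lemma 3. The plan is to encode the weights so that different vectors use different parts of the encoding, as in Uhlig's mass production [19] and in PIR codes [13]. We then merge products and cancel the cross terms, as in Pan's trilinear aggregation [17]. Keeping the cross terms few by means of distant codewords is inspired by [1].

### C.1 Two linear codes

**Code I.** *There is a linear code with message $(a_v)_{v\in V}$, where $|V|=\exp(O(\ln^2k))$, which has $5|V|$ symbols and is encoded with at most $4|V|$ additions. Each $a_v$ is a linear combination of the symbols in each of $k$ disjoint sets.*

The recovery sets are the trees of [12]. Let $h=\lceil\log_2k\rceil$. For all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices [2]. Take $\Delta=k^2$ and $g=2h+2$, and let $V$ be the set of edges.

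At each vertex, arrange the incident edges in a $k\times k$ grid. The grids have $4|V|/k$ rows and columns in total. The code consists of the $a_v$ and $k$ copies of each row sum and each column sum.

Assign distinct strings in $\{\text{row},\text{column}\}^h$ to $l=1,\dots,k$, and fix a direction on the edge $v$. At its head, take the row or column through $v$, as prescribed by the first letter of string $l$. Write $a_v$ as copy $l$ of that sum minus the values on the other edges in it. Direct those edges away from the vertex, and repeat for each of them with the next letter.

After $h$ steps, $a_v$ is expressed by $l$-th copies of sums and by the last edges of some non-backtracking walks $v=v_0,\dots,v_h$. Two such walks together have at most $2h+1$ edges, so they lie in a tree. Hence the last edge determines the walk. The walk determines the string, because two distinct grid cells cannot share both a row and a column. The $k$ sets are therefore disjoint.

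**Code II.** *For $b\le r$ there is an $r\times b$ matrix, any $b$ rows of which are independent, that can be applied to a vector in $O(r)$ operations.*

This is standard. There is an acyclic graph with $r$ inputs, $r$ outputs and $O(r)$ edges in which any $b$ inputs are joined to any $b$ outputs by vertex-disjoint paths [20]. Keep $b$ inputs, and put an indeterminate weight on each edge to obtain a linear circuit. Each maximal minor of its matrix is a signed sum over systems of vertex-disjoint paths [14]. Distinct systems give distinct monomials, so each minor is a nonzero polynomial. Choose integer weights at which none of them vanishes.

### C.2 Many independent products

Let $b=\lceil2\ln|V|\rceil$, $r=8b$ and $n=r^{r/2}$. By Hoeffding's inequality, a Hamming ball of radius $b$ covers at most a fraction $e^{-b/2}\le1/|V|$ of $\{0,1\}^{4b}$. We can therefore greedily choose $|V|$ words at pairwise distance at least $b$.

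Split $[r]$ into $4b$ pairs, and let each word select one element of each pair. This gives sets $S_v\subset[r]$ of size $r/2$ with $|S_{v'}\setminus S_v|\ge b$ for $v\ne v'$. Fix subsets $D_{vv'}\subseteq S_{v'}\setminus S_v$ of size $b$.

Suppose we are given $n\times n$ matrices $W^v$ and vectors $x^{v,l}$, for $v\in V$ and $1\le l\le k$. There are $M=|V|n^2$ weights. The entries of all the products $W^vx^{v,l}$ are the coefficients of the formal variables $y$ in
$$\Phi=\sum_{v,l}(y^{v,l})^{\mathsf T}W^vx^{v,l}.$$

View $W^v$ as an array $A^v$ on $[r]^r$, with its rows indexed by the axes in $S_v$ and its columns by the other axes. View $y^{v,l}$ as a function on $[r]^r$ depending only on the axes in $S_v$, and $x^{v,l}$ as one depending only on the other axes. Then $\Phi=\sum_{v,l}\langle A^v,\,y^{v,l}x^{v,l}\rangle$, where functions are multiplied pointwise.

Apply Code I entrywise to the $A^v$. This produces $5|V|$ arrays $Y^\rho$ with $O(M)$ additions. If $\rho$ belongs to the $l$-th recovery set of $v$ with coefficient $\lambda$, put $y^v_\rho=\lambda y^{v,l}$ and $x^v_\rho=x^{v,l}$. By disjointness there is at most one such $l$. If there is none, put both equal to zero. Then
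$$\Phi=\sum_{\rho,v}\langle Y^\rho,y^v_\rho x^v_\rho\rangle=\sum_\rho\Big\langle Y^\rho,\Big(\sum_vy^v_\rho\Big)\Big(\sum_vx^v_\rho\Big)\Big\rangle-\sum_\rho\sum_{v\ne v'}\langle Y^\rho,y^v_\rho x^{v'}_\rho\rangle.\tag{8}$$

The function $y^v_\rho x^{v'}_\rho$ does not depend on the axes in $D_{vv'}$. Its term in (8) therefore needs only the *$D_{vv'}$-marginal* of $Y^\rho$, meaning the array of $r^{r-b}$ sums along those axes. Since $|V|^2\le e^b\le r^b$, identity (8) writes $\Phi$ as a sum of at most
$$5|V|\big(r^r+|V|^2r^{r-b}\big)\le10M$$
products of three linear forms, one in each of $W$, $x$ and $y$.

**Computing the marginals.** Split the arrays $Y^\rho$ into groups of $b$, padding the last group with zeros. Since $b\le5|V|$, this at most doubles their number. For each group, proceed as follows.

1. Apply Code II entrywise to obtain arrays $Z^1,\dots,Z^r$. This takes $O(rn^2)$ operations.
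2. For each $s$, compute the $D$-marginals of $Z^s$ for all $D\ni s$. Sum along axis $s$ first, and obtain each further marginal from an earlier one by summing along one more axis. For each $s$ this takes at most $\sum_{D\ni s}r^{r-|D|+1}=n^2(1+1/r)^{r-1}\le en^2$ additions.
3. For $D=D_{vv'}$, we now know the $D$-marginals of the $b$ arrays $Z^s$ with $s\in D$. Marginals commute with entrywise encoding. Applying the inverse of these $b$ rows of Code II therefore gives the $D$-marginals of the whole group. Over all pairs $v\ne v'$, this takes at most $2b^2|V|^2r^{r-b}\le2b^2(e/8)^bn^2=O(n^2)$ operations.

A group costs $O(bn^2)$ operations, so all the marginals cost $O(M)$.

Comparing coefficients of $y$ in (8), we obtain
$$(W^vx^{v,l})_{v,l}=\mathsf C\big(\mathsf A(W)\odot\mathsf B(x)\big),$$
where $\mathsf A,\mathsf B,\mathsf C$ are linear maps and $\odot$ is an entrywise product of length at most $10M$. The map $\mathsf A$ takes $O(M)$ operations. There are $g:=|V|nk$ entries in $x$, and equally many outputs. So $\mathsf B$ and $\mathsf C$, applied as explicit matrices, take $O(gM)$ operations each.

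### C.3 One large matrix

Now take $|V|$ matrices of side $gn$, each with its own $k$ vectors. Cut each matrix into a $g\times g$ grid of blocks of side $n$. Let $W_{IJ}$ be the tuple of blocks in position $(I,J)$, and let $x_J$ be the corresponding pieces of the vectors. The outputs in block row $I$ are
$$\mathsf C\Big(\sum_J\mathsf A(W_{IJ})\odot\mathsf B(x_J)\Big).$$
This uses $\mathsf A$ a total of $g^2$ times, but $\mathsf B$ and $\mathsf C$ only $g$ times each. The total is $O(g^2M)$ operations, which is $O(1)$ per weight.

A matrix of side $N=|V|gn$ consists of $|V|^2$ blocks of side $gn$, which we process $|V|$ at a time. Adding up the partial results also takes $O(1)$ operations per weight, because $k\le gn$. We obtain a straight-line program of length $O(N^2)$ that depends only on $k$. As $r=O(\ln^2k)$, we have $\ln N=O(r\ln r)=O(\ln^3k)$.

Finally, cover a larger matrix by $N\times N$ tiles. Padding with zeros increases the number of entries by a factor of at most four. Run the program on one tile at a time and add the results into the output, reusing the same $O(N^2)$ scratch space. ∎
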